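# Reflection Groups and Saturated Models: When Can Reward Augmented Likelihood Reach the Bayes Decision Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward augmented maximum likelihood (RAML) replaces each reference output by a soft target, in the hope that the mode of the fitted model will be the Bayes decision. We study when this is possible for log-linear models, allowing arbitrary features and arbitrary targets. For dependency parsing, named entity recognition over valid tag sequences, and bipartite matching, a model can be made Bayes consistent if and only if it is *saturated*, meaning that it represents every positive distribution on the outputs. A parser for $n$ words thus needs $n^{n-1}-1$ features, although least squares is consistent with fewer than $n^2$.

This follows from a tight trade-off. If a model contains all interactions of order $s$ but not of order $s+1$, the least regret of a scheme that moves the model a small distance $\sigma$ from uniform is $\Theta(\sigma^s)$. We also prove that plain maximum likelihood is consistent for some nondegenerate reward exactly when the features form an orbit of a finite reflection group. Finally, no finite number of references per input makes the standard parser or entity tagger consistent.

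## 1 Introduction

Structured predictors such as conditional random fields (CRFs; Lafferty et al., 2001) are usually trained by maximum likelihood (ML), decoded by taking a mode, and evaluated by a reward that appears in neither step. RAML (Norouzi et al., 2016) brings the reward into the training targets and leaves the model and decoder unchanged. Ma et al. (2017) interpreted RAML as an approximation to the softmax Q-distribution, whose mode is the Bayes decision. They proposed a variant for multiple references, softmax Q-distribution maximum likelihood (SQDML). They also observed that raising the temperature reduces approximation error but flattens the target.

Existing theory does not say how far this approach can go. The CRF loss is consistent for exact match under conditions on the data distribution (Corro, 2023). Reward-weighted likelihood is consistent when every output has a free score (Mao et al., 2023). The closest work is that of Nowak-Vila et al. (2019, Appendix E.2), who note that a CRF decoded by its mode is in general calibrated to no discrete loss, and who repair this by changing the decoder. For max-margin losses, Nowak-Vila et al. (2022) and Fei and Luo (2026) give necessary conditions, sufficient conditions and counterexamples.

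Lower bounds on convex calibration dimension (Ramaswamy and Agarwal, 2016; M. Zhang, 2026) apply to all convex surrogates. They never exceed the rank of the reward, which is at most quadratic for parsing and tagging. They therefore leave open whether better targets and moderately richer features would make likelihood training consistent.

We make three contributions.

1. We characterize the models for which ML is Bayes consistent for some reward, and show that only these models can be consistent with as few features as the rank of the reward (§3.2).
2. For a class of rewards that includes attachment score, we determine the optimal trade-off between regret and flatness for every log-linear model. Exact consistency requires saturation (§3.3). This is the main result.
3. We give an obstruction that holds for every finite number of references (§3.4).

In §4 we apply these results to the two kinds of log-linear model used by Ma et al.

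## 2 Background

### 2.1 Notations

As usual in consistency analysis, the model parameters may depend arbitrarily on the input. We therefore fix one input and omit it.

Let $\mathcal Y$ be a finite set of references, $\mathcal Z$ a finite set of at least two outputs, and $r(z,y)$ a reward. Let $\Delta$ be the set of distributions on $\mathcal Y$, and $\Delta^\circ$ those with full support. The *Bayes decisions* for $P\in\Delta$ are the maximizers of
$$R_P(z)=\sum_yP(y)\,r(z,y).$$
The *reward space* is $\mathcal R=\operatorname{span}\{1,\ r(\cdot,y):y\in\mathcal Y\}$, and the *rank* of $r$ is $\rho=\dim\mathcal R-1$.

Distributions on $\mathcal Z$ are written as densities with average $1$, so the uniform distribution is the constant $1$. For $f\in\mathbb R^{\mathcal Z}$, we write $\tilde f$ for $f$ minus its average.

A *log-linear model* is a space $V=\operatorname{span}\{1,\phi_1,\dots,\phi_d\}\subseteq\mathbb R^{\mathcal Z}$ of dimension $d+1$. Its members are the distributions $p_\theta\propto e^{\theta\cdot\phi}$. We say that it has $d$ features, and that it is *saturated* if $V=\mathbb R^{\mathcal Z}$.

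### 2.2 Maximum Likelihood and Its Augmentations

An *augmentation* $q$ assigns a target distribution $q_y$ on $\mathcal Z$ to each reference $y$. With unlimited data, training returns the *fit* $p_P$, which maximizes $\sum_zT_P(z)\log p(z)$ over the closure of the model. Here
$$T_P=\sum_yP(y)\,q_y.$$
ML takes $\mathcal Y=\mathcal Z$ and $q_y$ the point mass at $y$. RAML takes $q_y\propto e^{r(\cdot,y)/\tau}$. The *linear augmentation* takes $q_y=1+\varepsilon\,\tilde r(\cdot,y)$ for small $\varepsilon>0$.

A *$k$-reference augmentation* assigns a target to each $k$-tuple of references, and $T_P$ is the mean target under $P^{\otimes k}$. SQDML takes the target proportional to $\exp(\sum_jr(\cdot,y_j)/k\tau)$. Unless stated otherwise, $k=1$.

Define the *regret* and the *signal* of $q$ by
$$\operatorname{Reg}(q)=\sup_{P\in\Delta^\circ}\ \max_{z\in\arg\max p_P}\big(\max R_P-R_P(z)\big),\qquad \sigma(q)=\max_{P\in\Delta}\operatorname{TV}(p_P,1).$$
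We call $q$ *consistent* if $\operatorname{Reg}(q)=0$.

**Open Problems.** The analysis of Ma et al. leaves three questions. (i) Which models can reach the Bayes rule under some choice of targets? (ii) Is the conflict between regret and signal peculiar to the exponentiated payoff, or is it unavoidable? (iii) Do finitely many references remove it?

## 3 Consistency of Augmented Likelihood

### 3.1 Balanced Rewards

We call a reward *balanced* if $R_{P_0}$ is constant for some $P_0\in\Delta^\circ$, and each output is the unique maximizer of some function in $\mathcal R$. The first condition says that an input can be completely ambiguous. The second excludes redundant outputs.

### 3.2 Reflection Models

We call $V$ a *reflection model* if its features can be chosen so that $\phi$ maps $\mathcal Z$ bijectively onto an orbit of a finite group generated by orthogonal reflections of $\mathbb R^d$. Examples are class indicators, indicator vectors of subsets of a fixed size, rank vectors of permutations, and products of these.

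**Theorem 1.**

*(a) If some augmentation makes $V$ consistent for a balanced reward of rank $\rho$, then $d\ge\rho$. If $d=\rho$, then $V$ is a reflection model.*

*(b) Suppose that every output is the unique mode of some member of $V$. Then ML is consistent for some reward with pairwise distinct rows $r(z,\cdot)$ if and only if $V$ is a reflection model.*

*(c) A reflection model can be made consistent for every reward with $\mathcal R\subseteq V$.*

The proof is in Appendix A.2. Sufficiency extends the order-preserving property of the softmax (T. Zhang, 2004) to reflection groups, in the spirit of Eaton and Perlman (1977). The main content is necessity, where the symmetry is derived from consistency alone. The passage from edges to reflections is familiar from Coxeter matroids (Borovik et al., 2003).

### 3.3 The Cost of Conflicting Parts

Outside reflection models, extra features are needed. We now determine how many.

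A reward is *part-based* if $\mathcal R=\operatorname{span}\{1,\psi_i:i\in I\}$ for finitely many nonconstant functions $\psi_i:\mathcal Z\to\{0,1\}$ that jointly determine the output. The arcs of a tree are typical parts. Two parts *conflict* if they never occur together, that is, if $\psi_i\psi_j\equiv0$. The conflicts form a graph on $I$.

The *order* of $V$ is the largest $s\ge0$ such that $V$ contains every product of at most $s$ parts. It is infinite exactly when $V$ is saturated.

**Theorem 2.** *Let $r$ be balanced and part-based, with a connected conflict graph. Let $V$ have finite order $s$.*

*(a) There is $c=c(r,V)>0$ such that every augmentation satisfies*
$$\operatorname{Reg}(q)\ge c\,\sigma(q)^s\qquad(\text{with }0^0=1).$$

*(b) If $s\ge1$, the linear augmentation has $\sigma=\Theta(\varepsilon)$ and $\operatorname{Reg}=O(\varepsilon^s)$ as $\varepsilon\to0$.*

*Moreover, a log-linear model can be made consistent for $r$ if and only if it is saturated.*

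Theorem 2 (proof in Appendix A.3) places no restriction on the features or the targets. Both may be tailored to the reward, at any computational cost.

### 3.4 Multiple References

If $\mathcal R\subseteq V$, the softmax Q-distribution $Q_P\propto e^{R_P/\tau}$ belongs to the model. SQDML is then consistent in the limit of infinitely many references per input. The next theorem shows that this limit can be essential.

We say that parts $i,j,l$ form a *pyramid* if $(\psi_i,\psi_j,\psi_l)$ takes exactly the five values $000$, $100$, $010$, $110$ and $001$.

**Theorem 3.** *Let $r$ be balanced and part-based, with a pyramid $i,j,l$. Suppose that $\mathcal R\subseteq V$ and $\psi_i\psi_j\notin V$. Then no $k$-reference augmentation is consistent, for any finite $k$.*

The proof is in Appendix A.4.

### 3.5 Analysis and Discussion

The lower bounds share one mechanism. Where two outputs tie for best, a consistent model must give them equal probability. The fit is analytic in $P$, so this equality persists where the two outputs tie without being best. For Theorem 2, these ties imply that a missing interaction stays missing when one of its parts is replaced by a conflicting part. Repeated replacement eventually brings two of its parts into conflict. Their product is zero, which cannot be missing.

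The obstruction comes from the combination of a log-linear likelihood with decoding by the mode. Least squares onto $\mathcal R$, followed by the same maximization over outputs, is consistent with $\rho$ scores (Ramaswamy et al., 2013; Osokin et al., 2017). A CRF with minimum Bayes risk decoding also avoids it (Nowak-Vila et al., 2019).

Our results are worst-case over $P$, and the constants in Theorem 2 depend on the task and the model. They do not measure the regret on a particular corpus. We make no claim about autoregressive models or BLEU.

## 4 Applications to Structured Prediction

### 4.1 Setup

In each task, $\mathcal Y=\mathcal Z$ and the reward counts shared parts: $r(z,y)=\sum_i\psi_i(z)\psi_i(y)$. Such a reward is part-based, because a matrix $\Psi$ has the same column space as $\Psi\Psi^\top$. Distinct $0/1$ vectors are vertices of their convex hull, so no output is redundant. It remains to find $P_0$ and to check that the conflict graph is connected.

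**Named Entity Recognition (NER).** The outputs are valid BIO sequences of length $n$ with $e\ge1$ entity types, so I-X may only follow B-X or I-X. The parts are the feasible position–tag pairs, and the reward is token accuracy. Tags at the same position conflict, and O conflicts with an I tag at the next position. Hence the graph is connected.

For $P_0$, draw the first tag uniformly from the $e+1$ tags that are not I tags. Continue an open entity with probability $(e+1)/(2e+1)$ at the first transition, and with probability $1/2$ afterwards. Otherwise draw uniformly from the same $e+1$ tags. The marginal at every later position is uniform on all $2e+1$ tags, so $R_{P_0}$ is constant.

**Dependency Parsing.** The outputs are the $n^{n-1}$ single-root dependency trees on $n\ge2$ words. The parts are the arcs, including root arcs, and the reward is the unlabeled attachment score. Under the uniform $P_0$, each arc has probability $1/n$. Arcs into the same word conflict, as do opposite arcs, so the graph is connected. The hypotheses also hold if the outputs, but not the references, are restricted to projective trees.

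**Bipartite Matching.** The outputs are permutations of $n\ge2$ items, and the parts are matched pairs. Take $P_0$ uniform. Pairs with a common endpoint conflict, so the graph is connected.

**Aligned Bigrams.** The outputs are all strings of length $n\ge2$ over $v\ge2$ symbols, and the parts are position–bigram pairs. Take $P_0$ uniform. Overlapping bigrams that disagree conflict, so the graph is connected.

### 4.2 Main Results

Theorem 2 gives the following comparison.

| Task | Scores sufficient for least squares | Features needed by augmented likelihood |
|---|---|---|
| NER | $2en$ | $\lvert\mathcal Z\rvert-1\ge(e+1)^n-1$ |
| Parsing | $n(n-1)$ | $n^{n-1}-1$ |
| Matching | $(n-1)^2$ | $n!-1$ |
| Aligned bigrams | $nv^2$ | $v^n-1$ |

The BIO constraint is decisive. Without it, unary features form a reflection model, and $2en$ of them suffice.

**Corollary 4.** *Consider the edge-factorized parser with $n\ge4$, or the linear-chain CRF on valid BIO sequences with $n\ge3$ and $e\ge2$. RAML has positive regret at every temperature. As $\tau\to\infty$, its regret is $\Theta(1/\tau)$, which is the best order possible for its signal. No augmentation with finitely many references is consistent.*

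*Proof.* For parsing, let $i,j,l$ be the arcs $1\to2$, $2\to3$ and $3\to2$. Consider the four trees rooted at word 4 in which word 2 has head 1 or 4, word 3 has head 2 or 4, and all remaining words have head 4.

For NER, let $i,j,l$ be (1, O), (3, I-LOC) and (2, I-PER). Consider the four sequences with first tag O or B-LOC, second tag B-LOC, third tag I-LOC or O, and O thereafter.

In both cases $l$ conflicts with $i$ and $j$, and the four outputs realize all values of $(\psi_i,\psi_j)$. So $i,j,l$ form a pyramid. On these four outputs, every function in $V$ is additive in the two choices, and $\psi_i\psi_j$ is not. Thus $V$ has order 1, and Theorems 2 and 3 apply.

Finally, RAML has $q_y=1+\tilde r(\cdot,y)/\tau+O(\tau^{-2})$. Equation (1) below gives $p_P=1+\tilde R_P/\tau+O(\tau^{-2})$. Hence $\sigma=\Theta(1/\tau)$ and $\operatorname{Reg}=O(1/\tau)$, which matches Theorem 2(a). ∎

### 4.3 Further Comparison with Maximum Likelihood

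One might hope that ML is at least optimal for some other reward. On these four output spaces, let $V$ be any unsaturated model that contains the parts. Then ML is consistent for no reward with distinct rows. Otherwise $V$ would be a reflection model by Theorem 1(b), and Theorem 1(c) would contradict Theorem 2.

## 5 Conclusion

Changing the targets can make a log-linear model Bayes consistent when its features have reflection symmetry. When the parts of the output are connected by conflicts, each additional order of accuracy requires all interactions of one more order, and exact consistency requires a free score for every output. For the standard parser and entity tagger, the trade-off observed by Ma et al. is unavoidable, and RAML already attains its optimal order.

# Appendix

## A.1 Preliminaries

Let $\langle f,g\rangle$ be the average of $fg$ over $\mathcal Z$, and let $\Pi$ be the orthogonal projection onto $V$. Write $V_0$ and $\mathcal R_0$ for the subspaces of functions with average zero. Implied constants depend only on $r$ and $V$.

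We use the following standard fact (Barndorff-Nielsen, 1978, Chapter 9; Fulton, 1993, §4.2).

> *The projection $\Pi$ maps the closure of the model homeomorphically onto $\{\Pi T: T\text{ a distribution}\}$. The fit to $T$ is the unique $p$ in this closure with $\Pi p=\Pi T$. If $T$ is positive, then $p$ belongs to the model.*

Put $\lambda(P)=\Pi T_P-1=\Pi(p_P-1)$. The map $f\mapsto\Pi e^f-1$ on $V$ has identity derivative at $0$. It therefore has an analytic local inverse $G=\sum_{j\ge1}G_j$, where $G_j$ is homogeneous of degree $j$ and $G_1=\mathrm{id}$. By uniqueness of the fit,
$$\log p_P=G(\lambda(P))\qquad\text{whenever }\lambda(P)\text{ is small}.\tag{1}$$
Together with $\lambda(P)=\Pi(p_P-1)$ and $\sigma\le1$, this gives
$$\sigma(q)\asymp\max_{P\in\Delta}\|\lambda(P)\|.\tag{2}$$

Let $N$ be the space of signed measures on $\mathcal Y$ with total mass zero, and extend $R_P$ linearly to signed measures. For a balanced reward, $\mu\mapsto\tilde R_\mu$ maps $N$ onto $\mathcal R_0$, because subtracting a multiple of $P_0$ does not change $\tilde R_\mu$. Fix a linear right inverse $\nu$, and put $P_u=P_0+\nu(u)$. Then $\tilde R_{P_u}=u$, and $P_u\in\Delta^\circ$ for small $u\in\mathcal R_0$.

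**Lemma 5.** *Let $r$ be balanced. If $q$ is a limit of $k$-reference augmentations whose regrets tend to zero, then $p_{P_0}=1$. In particular, this holds if $q$ is consistent.*

*Proof.* Fix $z$, and let $u\in\mathcal R_0$ be small and uniquely maximized at $z$. Far enough along the sequence, $z$ is the mode of the fit at $P_u$. By continuity it is a mode of $p_{P_u}$ under $q$. Scaling $u$ to zero shows that $z$ is a mode of $p_{P_0}$. This holds for every $z$. ∎

## A.2 Proof of Theorem 1

**Lemma 6.** *Suppose that the points $\phi(z)$ are distinct vertices of their convex hull. Suppose also that for each edge, with direction $v$, there is a nonzero affine function $h$ such that*
$$\sum_wh(\phi(w))\,e^{\theta\cdot\phi(w)}=0$$
*for all $\theta$ in a nonempty relatively open subset of $v^\perp$. Then $V$ is a reflection model.*

*Proof.* Exponentials of distinct linear functionals on $v^\perp$ are linearly independent on every open set. Hence $h$ sums to zero over the feature points on each line parallel to $v$. Each such line contains at most two feature points.

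If $h$ were constant along $v$, it would vanish at every feature point. This is impossible, since these points affinely span $\mathbb R^d$. So the linear part $h'$ of $h$ satisfies $h'(v)\ne0$, and
$$a\mapsto a-\frac{2h(a)}{h'(v)}\,v$$
is an affine reflection. It swaps the points on each two-point line and fixes the point on each one-point line. It therefore permutes $\phi(\mathcal Z)$ and swaps the endpoints of the edge.

These reflections generate a finite group, since an affine map is determined by its action on $\phi(\mathcal Z)$. The group is transitive on $\phi(\mathcal Z)$, since the graph of a polytope is connected. Move the origin to the barycenter and average an inner product over the group. The generators are then orthogonal reflections. ∎

**Lemma 7.** *In a reflection model, the modes of $p_\theta$ are the maximizers of $z\mapsto m\cdot\phi(z)$, where $m=\mathbb E_{p_\theta}\phi$.*

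*Proof.* Let $s_\alpha$ be a reflection in the group, with unit normal $\alpha$. Pairing each output with its image gives
$$\alpha\cdot m=\frac1{|\mathcal Z|}\sum_{z:\ \alpha\cdot\phi(z)>0}(\alpha\cdot\phi(z))\big(p_\theta(z)-p_\theta(s_\alpha z)\big).$$
The sum is nonempty, and $\log p_\theta(z)-\log p_\theta(s_\alpha z)=2(\alpha\cdot\phi(z))(\alpha\cdot\theta)$. So $\alpha\cdot m$ and $\alpha\cdot\theta$ have the same sign. Thus $m$ and $\theta$ lie in the same closed chambers.

It remains to show that the maximizers of $a\mapsto\xi\cdot a$ on the orbit are the points that share a closed chamber with $\xi$. No mirror strictly separates a maximizer $a$ from $\xi$, since reflecting $a$ would increase the value. So $a$ and $\xi$ share a closed chamber $C$.

The group is transitive on chambers, and each closed chamber meets each orbit exactly once (Humphreys, 1990, §1.12). If an orbit point $a'$ shares a closed chamber $C'$ with $\xi$, an element taking $C$ to $C'$ must fix $\xi$ and send $a$ to $a'$. Hence $a'$ is also a maximizer. ∎

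**Proof of Theorem 1.** (a) By Lemma 5, $\ell(\mu)=\lambda(P_0+\mu)$ is a linear map $N\to V_0$. If $\ell(\mu)=0$, every output is a mode at $P_0+\varepsilon\mu$ for small $\varepsilon$, so $\tilde R_\mu=0$. Hence $\tilde R_\mu=A\ell(\mu)$ for a linear map $A$, and $\rho\le\operatorname{rank}\ell\le d$.

Suppose that $d=\rho$. Then $\ell$ is onto $V_0$ and $A$ is onto $\mathcal R_0$. Each output is the unique mode at some $P_u$ near $P_0$, so the feature points are distinct vertices.

Fix an edge with endpoints $\phi(z),\phi(z')$ and direction $v$. The functional $f\mapsto(Af)(z)-(Af)(z')$ on $V_0$ is nonzero, so it equals $\langle h\circ\phi,\cdot\rangle$ for some nonzero $h\circ\phi\in V_0$. The parameters whose modes are exactly $z,z'$ form a nonempty relatively open cone $\Omega\subseteq v^\perp$. For small $\theta\in\Omega$, the distribution $p_\theta$ is the fit at some $P\in\Delta^\circ$. Both outputs are Bayes decisions there, so
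$$0=\langle h\circ\phi,\ \Pi p_\theta-1\rangle=\langle h\circ\phi,\ p_\theta\rangle.$$
Lemma 6 now applies.

(b) In a reflection model, Lemma 7 shows that ML is consistent for $r(z,y)=\phi(z)\cdot\phi(y)$, whose rows are distinct.

Conversely, suppose that ML is consistent for $r$. Fix an edge and its cone $\Omega$ as above, and put $g=r(z,\cdot)-r(z',\cdot)\ne0$. For $\theta\in\Omega$ and small $f\perp V$, the data distribution with density $p_\theta+f$ has fit $p_\theta$. Consistency gives $\langle g,p_\theta+f\rangle=0$. Hence $g\in V$ and $\langle g,p_\theta\rangle=0$, and Lemma 6 applies.

(c) Write $r(z,y)=\phi(z)\cdot\chi(y)+b(y)$. The barycenter of the orbit is fixed by the group, so it has the same inner product with every orbit point. Since the orbit affinely spans $\mathbb R^d$, the barycenter is $0$, and it is interior to the convex hull. For small $\varepsilon>0$ we may therefore choose positive targets $q_y$ with feature mean $\varepsilon\chi(y)$. Lemma 7 gives consistency. ∎

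## A.3 Proof of Theorem 2

A *face* is the set of maximizers of a function in $\mathcal R$. The faces are the vertex sets of the nonempty faces of the polytope $\operatorname{conv}\psi(\mathcal Z)$. Two outputs are *neighbors* if they form a face. Every face, including $\mathcal Z$, is connected by the neighbor pairs within it. A nonempty intersection of faces is a face.

A map $H:\mathcal R_0\to\mathbb R^{\mathcal Z}$ *preserves ties* if, for all neighbors $z,z'$,
$$u(z)=u(z')\quad\Longrightarrow\quad H(u)(z)=H(u)(z').$$
For polynomial $H$, this is the gluing condition for piecewise polynomials on a fan (Billera, 1989).

If $H$ preserves ties, then $H(u)$ is constant on every face on which $u$ is constant. The nonempty joint level sets of $0/1$-valued functions in $\mathcal R$ are faces. This gives the following property.

> **(∗)** If $u$ is a sum of $0/1$-valued functions $g_1,\dots,g_m\in\mathcal R$, then $H(\tilde u)$ is a function of $(g_1,\dots,g_m)$.

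Note that $\psi_i+\psi_j$ is $0/1$-valued when $i$ and $j$ conflict.

**Lemma 8.** *If $H$ is linear, preserves ties, and takes values with average zero, then $H(u)=au$ for a constant $a$.*

*Proof.* By (∗), $H(\tilde\psi_i)=a_i\tilde\psi_i$ for some $a_i$. If $i$ and $j$ conflict, (∗) also makes $a_i\psi_i+a_j\psi_j$ a function of $\psi_i+\psi_j$. Comparing an output that contains $i$ with one that contains $j$ gives $a_i=a_j$. Since the conflict graph is connected, all $a_i$ are equal. ∎

**Lemma 9.** *If $V$ has finite order $s\ge1$, then $H(u)=u^{s+1}-\Pi(u^{s+1})$ does not preserve ties.*

*Proof.* Suppose that it does. For a set $S$ of $s+1$ parts, put
$$g_S=(\mathrm{id}-\Pi)\prod_{i\in S}\psi_i,$$
and call $S$ *missing* if $g_S\ne0$. By the definition of order, some set is missing. Since $\psi_i^2=\psi_i$ and $V$ contains all shorter products, every $J\subseteq I$ satisfies
$$H\Big(\sum_{i\in J}\tilde\psi_i\Big)=(s+1)!\sum_{S\subseteq J,\ |S|=s+1}g_S.\tag{3}$$

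*Step 1: the shape of a missing interaction.* Let $S$ be missing. By (3) and (∗), $g_S$ is constant on each cell $\{z:(\psi_i(z))_{i\in S}=c\}$, where $c\in\{0,1\}^S$. Let $M(c)$ be the sum of $g_S$ over this cell.

If $c$ and $c'$ differ in one coordinate, the indicator of the union of their cells depends on $s$ parts, so it lies in $V$. As $g_S\perp V$, we get $M(c)+M(c')=0$. Some $M(c)$ is nonzero, so all are nonzero. Hence every cell is nonempty, and $g_S$ has opposite signs on cells that differ in one coordinate. In particular, no two parts of $S$ conflict.

*Step 2: moving along a conflict.* Let $j$ conflict with $i\in S$. By Step 1, $j\notin S$. We claim that $S'=(S\setminus\{i\})\cup\{j\}$ is missing.

Apply (3) to $J=S\cup\{j\}$. Every term containing both $i$ and $j$ vanishes, so the sum is $g_S+g_{S'}$. By (∗), this is a function of $\psi_i+\psi_j$ and the parts in $S\setminus\{i\}$.

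Choose $z$ with $\psi_j(z)=1$, so that $\psi_i(z)=0$. Since every cell is nonempty, some $z'$ has $\psi_i(z')=1$ and agrees with $z$ on $S\setminus\{i\}$. Then $g_S+g_{S'}$ takes the same value at $z$ and $z'$, while $g_S$ has opposite signs there. Hence $g_{S'}\ne0$.

*Step 3: contradiction.* Choose a missing set $S$ and distinct $i,l\in S$ whose distance in the conflict graph is as small as possible. By Step 1, this distance is at least two. Replace $i$ by the next vertex on a shortest path to $l$. By Step 2 the new set is missing, and it contains a closer pair. ∎

**Lemma 10.** *Let $V$ have finite order $s\ge1$. For small $u\in\mathcal R_0$,*
$$e^{G(u)}=1+u+O(\|u\|^{s+1}),\qquad G_{s+1}(u)=\frac{(-1)^s}{s+1}\,\Pi(u^{s+1}).$$
*Consequently, $G_{s+1}$ does not preserve ties.*

*Proof.* The truncated logarithm $f=\sum_{j=1}^s(-1)^{j-1}u^j/j$ lies in $V$. With $\kappa=(-1)^s/(s+1)$, it satisfies
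$$\Pi e^f-1=u-\kappa\,\Pi(u^{s+1})+O(\|u\|^{s+2}).$$
Applying $G$ gives $G(u)=f+\kappa\,\Pi(u^{s+1})+O(\|u\|^{s+2})$, which proves both formulas. The map $u\mapsto u^{s+1}$ preserves ties, so the last claim follows from Lemma 9. ∎

**Proof of Theorem 2.** (b) For the linear augmentation, $\lambda(P)=\varepsilon\tilde R_P$. By (1) and Lemma 10, $p_P=1+\varepsilon\tilde R_P+O(\varepsilon^{s+1})$, uniformly in $P$. Both claims follow.

(a) If $\sigma=0$, every output is always a mode, and the regret is a fixed positive constant. So if (a) fails, there are augmentations $q_n$ with signals $\sigma_n>0$ and regrets $\eta_n=o(\sigma_n^s)$.

*Step 1: we may assume that $\sigma_n\to0$.* Otherwise, pass to a convergent subsequence along which $\sigma_n$ is bounded away from zero. Lemma 5 gives $\lambda_n(P_0)\to0$. Choose $t_n\to0$ so slowly that $\lambda_n(P_0)=o(t_n)$ and $\eta_n=o(t_n^{s+1})$.

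Replace each target $q_{n,y}$ by $(1-t_n)T_{n,P_0}+t_nq_{n,y}$. The new fit at $P$ is the old fit at $(1-t_n)P_0+t_nP$. The new regret is therefore at most $\eta_n/t_n=o(t_n^s)$. By (2), the new signal is $\Theta(t_n)$.

We now drop the index $n$ and put
$$\delta=\sigma\eta+\sigma^{s+2}=o(\sigma^{s+1}).$$

*Step 2: approximate ties.* Fix neighbors $z,z'$, and write $[f]=f(z)-f(z')$. Let $W$ be the affine space of signed measures $P$ with total mass one and $[R_P]=0$. Fix $\mu_1\in N$ with $[R_{\mu_1}]=1$.

Some $P_u\in\Delta^\circ$ has exactly $z,z'$ as its Bayes decisions. Hence there are $t_0>0$ and a bounded neighborhood $U$ of $P_u$ in $W$, both independent of $n$, with the following property. For $P\in U$ and $|t|\le t_0$, the measure $P+t\mu_1$ lies in $\Delta^\circ$, and under it every other output is worse than both $z$ and $z'$ by more than $t_0$.

If $\eta<t\le t_0$, the mode must be $z$ at $P+t\mu_1$ and $z'$ at $P-t\mu_1$. So $[\log p]$ changes sign between these two points. The affine map $\lambda$ has coefficients $O(\sigma)$, so by (1) the map $P\mapsto\log p_P$ is $O(\sigma)$-Lipschitz. Letting $t$ decrease to $\eta$ gives $[\log p_P]=O(\sigma\eta)$ on $U$. Therefore
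$$\sum_{j=1}^{s+1}\big[G_j(\lambda(P))\big]=O(\delta)\tag{4}$$
on $U$. The left side is a polynomial of degree at most $s+1$ on $W$. All norms on the space of such polynomials are equivalent, so (4) holds on every fixed bounded subset of $W$.

*Step 3: separating degrees.* The point $P_0$ lies in $W$ for every neighbor pair. By (4) and connectedness, $\log p_{P_0}$ is within $O(\delta)$ of a constant. Since $p_{P_0}$ has average one, $\lambda(P_0)=O(\delta)$.

Let $\ell:N\to V_0$ be the linear part of $\lambda$. We may replace $\lambda(P_0+\mu)$ by $\ell(\mu)$ in (4), at a cost of $O(\delta)$. Taking homogeneous components in $\mu$ gives, for $1\le j\le s+1$,
$$\big[G_j(\ell(\mu))\big]=O(\delta)\qquad\text{whenever }\mu\in N,\ \|\mu\|\le1,\ [R_\mu]=0.\tag{5}$$

*Step 4: degree one.* For $j=1$, conditions (5) over all neighbor pairs say that $\ell$ satisfies a fixed homogeneous linear system up to $O(\delta)$. Hence $\ell$ is within $O(\delta)$ of an exact solution $\ell^*:N\to V_0$.

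If $\tilde R_\mu=0$, then $\ell^*(\mu)$ agrees on all neighbor pairs, so it is zero. Thus $\ell^*$ factors through a linear tie-preserving map on $\mathcal R_0$. Lemma 8 gives a scalar $a$ with
$$\ell(\mu)=a\tilde R_\mu+O(\delta)\qquad(\|\mu\|\le1).$$
By (2), $|a|\asymp\sigma$. In particular $a\ne0$ for large $n$, and so $\mathcal R\subseteq V$. This is a contradiction if $s=0$.

*Step 5: degree $s+1$.* If $s\ge1$, substituting into (5) gives
$$a^{s+1}\big[G_{s+1}(\tilde R_\mu)\big]=O(\delta)=o(\sigma^{s+1}).$$
The bracket does not depend on $n$, so it is zero. Hence $G_{s+1}$ preserves ties, contrary to Lemma 10. This proves (a).

Finally, an unsaturated model has positive regret by (a) when $\sigma>0$, and by the opening remark when $\sigma=0$. In the saturated model, the linear augmentation has $p_P=1+\varepsilon\tilde R_P$ and is consistent. ∎

## A.4 Proof of Theorem 3

*Proof.* Suppose that $q$ is consistent. By Lemma 5, $p_{P_0}=1$. Since $T_P$ is polynomial in $P$, (1) shows that $u\mapsto p_{P_u}$ is analytic on a ball $B$ around $0$ in $\mathcal R_0$.

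Let $z,z'$ be neighbors, and let $u\in B$ have exactly these two maximizers. Approaching $u$ from either side of the hyperplane $\{u(z)=u(z')\}$ shows that both are modes of $p_{P_u}$. Such $u$ form a nonempty relatively open subset of the hyperplane. By analyticity, $u\mapsto p_{P_u}$ preserves ties on $B$.

Name the five cells of the pyramid by their patterns, and consider two choices of $a\in\mathcal R$.

| $a$ | Level $+1$ | Level $0$ | Level $-1$ |
|---|---|---|---|
| $\psi_i-\psi_j$ | $100$ | $000,\ 110,\ 001$ | $010$ |
| $\psi_i+\psi_j+\psi_l-1$ | $110$ | $100,\ 010,\ 001$ | $000$ |

The five patterns are the vertices of a square pyramid with apex $001$. So each cell is a face, as is the union of the cell $001$ with any other cell. For either choice of $a$ and small $t$, the fit $p$ at $P_{t\tilde a}$ is therefore constant on each level of $a$.

Let $\alpha(t),\beta(t),\gamma(t)$ be its values on the levels $+1,0,-1$. Let $n_+,n_0,n_->0$ be the fractions of outputs in these levels, and let $n_c$ be the fraction in the cell $c$.

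We can write $\log p=c_0+c_1a+c_2a^2$. In both cases $a^2$ equals $\pm2\psi_i\psi_j$ modulo $\mathcal R$, so $a^2\notin V$. Hence $c_2=0$, and $\alpha\gamma=\beta^2$.

The moments $\langle p,\psi_l\rangle=n_{001}\beta$ and $A=\langle p,a\rangle=n_+\alpha-n_-\gamma$ equal those of $T_{P_{t\tilde a}}$. So $\beta$ and $A$ are polynomials in $t$. Normalization gives $n_+\alpha+n_-\gamma=1-n_0\beta$, and therefore
$$A^2=(1-n_0\beta)^2-4n_+n_-\beta^2.$$
With $D=n_0^2-4n_+n_-$, this implies
$$\big(D\beta-n_0-\sqrt D\,A\big)\big(D\beta-n_0+\sqrt D\,A\big)=4n_+n_-.$$

Two complex polynomials whose product is a nonzero constant are both constant. If $D\ne0$, then $\beta$ and $A$ are constant, and so are $\alpha$ and $\gamma$. The fit then stays uniform for small $t\ne0$, which contradicts consistency.

Thus $D=0$, and $n_0=2\sqrt{n_+n_-}\le n_++n_-$. For the two choices of $a$, this reads
$$n_{001}+n_{000}+n_{110}\le n_{100}+n_{010},\qquad n_{001}+n_{100}+n_{010}\le n_{000}+n_{110}.$$
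Adding these gives $n_{001}\le0$, although the cell $001$ is nonempty. ∎
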